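# TU integer recourse models under smooth noise of polynomial size: Convexity, approximation scheme, and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage models with complete, totally unimodular (TU) integer recourse and a bounded polyhedral first stage. The right-hand side is an arbitrary integrable random vector plus independent noise of scale σ. Existing convex approximations guarantee accuracy ε only when σ is at least of order 1/ε. For normal noise we show that it suffices for σ to exceed a polynomial in the size of the recourse matrix times $\sqrt{\log(\Gamma/\varepsilon)}$, where Γ bounds the size and magnitude of the data. A sampling algorithm then finds a solution with expected error at most ε, in time polynomial in the input length and Γ/ε. No dimension is fixed. For a class of band-limited noise densities, polynomial noise makes the recourse function equal to its convex hull. The results extend to mixed-integer recourse, with polynomial dependence on the largest subdeterminant, if second-stage problems are solved by an oracle. Unless NP = RP, no such algorithm exists for normal noise at a power of the dimension below one half, or for uniform noise at a power of 1/ε below one.

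**Keywords** Stochastic programming · Integer recourse · Convex hull · Computational complexity

## 1 Introduction

Integer recourse models describe planning problems in which indivisible corrective actions follow the observation of random data. If the actions are divisible, the expected cost is convex. Sampling methods then reach accuracy ε with effort polynomial in the dimensions, the magnitude of the data, and 1/ε (Shapiro and Nemirovski (2005)). This paper gives conditions under which the same holds for integer actions.

We study the problem
$$\min_x\{J(x):=cx+Q(Tx):x\in X\},\tag{1}$$
where $X$ is a nonempty polytope,
$$Q(z):=\mathbb E_\omega[v(\omega-z)],\quad z\in\mathbb R^m,$$
and
$$v(s):=\min_y\{qy:Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\quad s\in\mathbb R^m.$$
The matrix $W$ is integer and the other deterministic data are rational. We speak of *TU integer recourse* if $W$ is totally unimodular and $n_3=0$. Our standing assumptions are:

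(i) the recourse is complete, so $v<+\infty$;
(ii) the recourse is sufficiently expensive, so $v>-\infty$;
(iii) ω has a finite mean.

The function $Q$ is usually not convex. Van der Vlerk (2004) claimed that, for TU integer recourse, a certain continuous recourse function is the convex hull $Q^{**}$ of $Q$. Romeijnders and Van der Vlerk (2012) refuted this. They showed that the claim fails for every density with a strictly decreasing right tail, singled out uniform distributions as a favourable case, and asked for other ways to obtain the hull. They also pointed out that the hull need not solve (1) when first-stage constraints are binding.

Later work bounded the error of convex approximations by the total variation of the density of ω; see Romeijnders et al. (2015, 2016a) for TU recourse and Romeijnders et al. (2016b) for mixed-integer recourse. For noise of scale σ these bounds have order $1/\sigma$, and additional computation does not reduce them. Van der Laan et al. (2018) apply higher-order bounds to simple integer recourse. Kryeziu (2026) gives mixed-derivative bounds for centered residuals, and shows that exact centering can be incompatible with convexity already for TU models. The exact algorithms of Eisenbrand and Rothvoss (2025) and Ligthart (2026) treat finitely many scenarios and take polynomial time when the relevant block dimensions and coefficients are bounded.

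We show that smooth noise of polynomial size brings $Q$ so close to its convex hull that (1) can be solved by convex optimization, whether or not constraints are binding. The main task is to keep the noise level polynomial, since the second-stage problem may have exponentially many optimal bases and arbitrarily small reduced costs.

## 2 Main results

We add continuous slack variables with zero cost, so that the second-stage constraints become $Ay=s$ with $A:=[W,-I]$. The extended cost vector is again called $q$. Let $a_1,\dots,a_N$ be the columns of $A$, and let $\Delta\ge1$ be its largest absolute subdeterminant. Put
$$S:=10^3mN^2\Delta^5,\qquad \sigma_0:=2mN\Delta S,\qquad L:=N\Delta\|q\|_1 .$$
For TU matrices $\Delta=1$ and $\sigma_0=2000\,m^2N^3$. Let Γ be an integer upper bound on $\sigma_0$, $L$, $\|c\|_2$, $\|T\|_2$ and the Euclidean diameter of $X$.

In the spirit of smoothed analysis (Spielman and Teng (2004)), we consider
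$$\omega=\mu+\sigma\zeta.\tag{2}$$
Here μ is any random vector with finite mean. The noise ζ is independent of μ, and its components are independent with common density $f$. In particular, (2) covers every normal vector whose covariance matrix has smallest eigenvalue at least $\sigma^2$.

**Definition 1** Let $f\in C^\infty(\mathbb R)$ be a density with finite variance. It is *smooth* if $\int_{\{f>0\}}|f^{(r)}/f|^pf<\infty$ for all $r,p\ge1$. It is *flat* if $|f^{(r)}|\le f$ for all $r\ge1$.

Normal, lognormal, logistic and Gumbel densities are smooth, as are Student densities with finite variance. Example 1 below gives a flat density.

**Theorem 1** *Let ω be as in (2) and let $\varepsilon\in(0,1]$. Suppose that one of the following holds.*

*(a) $f$ is standard normal and $\sigma\ge7\sigma_0\sqrt{\log(\Gamma/\varepsilon)}$.*

*(b) $f$ is smooth and $\sigma\ge C\sigma_0(\Gamma/\varepsilon)^\theta$, where $\theta>0$ is arbitrary and $C$ is a suitable constant depending only on $f$ and θ.*

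*(c) $f$ is flat and $\sigma\ge2\sigma_0$.*

*Then a point $\bar x\in X$ with $\mathbb E J(\bar x)\le\min_XJ+\varepsilon$ can be computed from $O(\Gamma^{16}/\varepsilon^4)$ independent samples of ω. Each sample requires $m+1$ evaluations of $v$ and one projection onto $X$. For TU integer recourse, the running time is polynomial in Γ/ε and the input length.*

In the TU case the algorithm uses a sample only through vectors $\lceil\omega-z\rceil$, which we count as input. The next theorem shows that neither polynomial growth in the dimension nor a condition on the shape of $f$ can be omitted.

**Theorem 2** *Fix $\theta\in(0,1/2)$. Unless NP = RP, no randomized algorithm achieves the guarantee of Theorem 1, in time polynomial in Γ/ε and the input length, on either of the following classes of TU integer recourse models with deterministic μ:*

*(a) $f$ is standard normal and $\sigma\ge N^{1/2-\theta}\sqrt{\log(\Gamma/\varepsilon)}$;*

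*(b) $f$ is uniform on $[0,1]$ and $\sigma\ge\sigma_0(\Gamma/\varepsilon)^{1-\theta}$.*

Section 3 constructs noise of polynomial size that makes $Q$ exactly convex. Section 4 shows that the distributions of Theorem 1 contain this noise as an independent summand, up to a small error. Sections 5 and 6 complete the proofs of Theorems 1 and 2.

## 3 Exact convexity at a polynomial noise level

For simple integer recourse, an independent summand that is uniform on a unit interval makes $Q$ convex (Klein Haneveld et al. (2006)). We place noise along every column of $A$. Let $U,U'$ be uniform on $[-\frac12,\frac12]^N$, and let ξ have $N$ independent components with density $\frac12e^{-|t|}$. Take these vectors independent, and define
$$Y:=A(U+U'+S\xi).$$

**Theorem 3** *Let $\omega=\omega_0+Y$, where $\omega_0$ has a finite mean and is independent of $Y$. Then $Q$ is convex and differentiable, and*
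$$0\le Q(z+\delta e_i)-Q(z)-\delta\,\partial_iQ(z)\le L\delta^2/2\qquad\text{for all }z,\ \delta,\ i.\tag{3}$$

The uniform terms confine all curvature to a neighbourhood of the boundaries between LP basis cones. Boundaries of codimension one contribute positive curvature. We show that this dominates the contribution of all other boundaries.

### 3.1 The LP relaxation

Dual vectors and gradients are rows. By (i) and (ii),
$$\Lambda:=\{\lambda:\lambda a_j\le q_j,\ j=1,\dots,N\}$$
is a nonempty polytope. The LP relaxation has value $g(s)=\max_{\lambda\in\Lambda}\lambda s$.

We break ties lexicographically. For small $t>0$, replacing $q_j$ by $q_j+t^j$ gives a full-dimensional polytope whose tight constraints are linearly independent at every point. Let $\mathcal F$ be the family of its sets of tight indices. This family is closed under taking subsets and does not depend on $t$ for small $t$. Its members of size $m$ are called *bases*, and those of size $m-1$ are called *walls*. Letting $t\downarrow0$ shows that $\lambda_B:=q_BA_B^{-1}\in\Lambda$ for each basis $B$.

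The cones generated by $A_F$, $F\in\mathcal F$, form the normal fan of a simple polytope. We use the following standard consequences.

- Each $s$ has a unique representation $s=Ay(s)$ with $y(s)\ge0$ and support in $\mathcal F$. The map $y$ is continuous and linear on each cone, and $qy(s)=g(s)$.
- Each wall lies in exactly two bases, whose cones are on opposite sides of it.
- The bases containing $F$ are connected through the walls containing $F$. Their cones still have disjoint interiors after projection along the span of $A_F$.

By Cramer's rule on each cone,
$$|y_j(s+ta_i)-y_j(s)|\le\Delta|t|.\tag{4}$$
The proximity theorem of Cook et al. (1986), which also covers mixed-integer programs, states that some optimal mixed-integer solution lies within $\ell_\infty$-distance $N\Delta$ of any optimal LP solution. Hence $0\le v-g\le L$. Together with (4) and the presence of the columns $-e_i$, this gives
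$$|v(s+At)-v(s)|\le L(1+\|t\|_1)\quad(t\in\mathbb R^N),\qquad\Lambda\subseteq[0,L]^m.\tag{5}$$

For a wall $w$, define the row vector $\nu_w$ by $\nu_wu:=\det[A_w,u]$. The numbers $\nu_wa_i$ are integers of absolute value at most Δ. Let $B=w\cup\{j\}$ and $B'=w\cup\{j'\}$ be the adjacent bases, labelled so that $\nu_wa_j>0>\nu_wa_{j'}$. The difference $\lambda_B-\lambda_{B'}$ vanishes on $A_w$ and is nonnegative on $a_j$. Thus
$$\lambda_B-\lambda_{B'}=\kappa_w\nu_w\quad\text{for some }\kappa_w\ge0.$$
For $F\in\mathcal F$ put
$$\Lambda_F:=\{\lambda\in\Lambda:\lambda a_j=q_j,\ j\in F\},\qquad M_F:=\sum_{w\supseteq F}\kappa_w\nu_w^\top\nu_w .$$

**Lemma 1** *Let $F\in\mathcal F$ and $k:=m-|F|\ge1$.*

*(a) $\Lambda_F=\operatorname{conv}\{\lambda_B:B\supseteq F\}$.*

*(b) $\sum_{B\supseteq F}|\det A_B|\le k!\,(2\Delta)^k$.*

*(c) If $H$ is symmetric and $a_i^\top H\in\Lambda_F-\Lambda_F$ for all $i$, then $H\succeq-k^{k/2+1}\Delta^{k-1}M_F$.*

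*Proof* (a) Clearly $\lambda_B\in\Lambda_F$ for $B\supseteq F$. Given $u$, the point $s=\sum_{j\in F}a_j+tu$ lies in the cone of some $B\supseteq F$ for small $t>0$. For $\lambda\in\Lambda_F$, the inequality $\lambda s\le g(s)=\lambda_Bs$ gives $\lambda u\le\lambda_Bu$. Since $u$ is arbitrary, (a) follows.

(b) Fix a basis $B_0\supseteq F$. Let $\pi u\in\mathbb R^k$ consist of the coordinates of $|\det A_{B_0}|A_{B_0}^{-1}u$ indexed by $B_0\setminus F$. Then $\pi a_i\in[-\Delta,\Delta]^k$ for all $i$. The simplices $\operatorname{conv}(\{0\}\cup\{\pi a_j:j\in B\setminus F\})$ lie in this cube and have disjoint interiors. The simplex of $B$ has volume
$$|\det A_{B_0}|^{k-1}|\det A_B|/k!\ \ge\ |\det A_B|/k!.$$
Summing over $B$ proves (b).

(c) Put $p(u):=\sum_{w\supseteq F}\kappa_w|\nu_wu|$. By (a) and the connectedness of the bases containing $F$,
$$|a_i^\top Hu|\le p(u)\quad\text{for all }i,u.\tag{6}$$
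In particular $\ker M_F\subseteq\ker H$, and we may assume $M_F\ne0$. Let ρ be the smallest eigenvalue of $H$ relative to $M_F$ on $(\ker M_F)^\perp$. Then $H\succeq\rho M_F$, and $Hu=\rho M_Fu$ for some $u$ with $p(u)>0$.

Consider the following system in $k$ unknowns $d_j$:
$$\operatorname{sign}(\nu_wu)\sum_{j\in B_0\setminus F}(\nu_wa_j)\,d_j\ge1\qquad(w\supseteq F,\ \nu_wu\neq0).$$
A large multiple of the coordinates of $u$ in the basis $B_0$ solves it. Hence it has a solution determined by a nonsingular square subsystem, with all other unknowns zero. Cramer's rule and Hadamard's inequality give $|d_j|\le k^{k/2}\Delta^{k-1}$ for this solution.

The vector $d:=\sum_jd_ja_j$ satisfies $d^\top M_Fu\ge p(u)$. Using (6),
$$|\rho|\,p(u)\le|d^\top Hu|\le k^{k/2+1}\Delta^{k-1}p(u).\qquad\square$$

The constant in (c) depends neither on the weights $\kappa_w$ nor on the number of walls. Bounds with a similar independence of weights are known for scaled projections (Stewart (1989)).

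### 3.2 The smoothed value function

Let $\tilde v$ be the convolution of $v$ with a $C^\infty$ density supported in $\{s:\|s\|_1\le1/\Delta\}$. This auxiliary smoothing will be removed by a limit. Define
$$V(x):=\mathbb E\,\tilde v(x+AU+AU'),\qquad R:=3N\Delta .$$
The next lemma combines two known ideas. One is the asymptotic periodicity of value functions (Gomory (1969), Romeijnders et al. (2016b)). The other is the differentiation rule for box splines (de Boor et al. (1993)).

**Lemma 2** *If $F\in\mathcal F$ and $y_j(x)\ge R$ for all $j\in F$, then*
$$\nabla V(x)\in\Lambda_F,\qquad a_i^\top\nabla^2V(x)\in\Lambda_F-\Lambda_F\quad(i=1,\dots,N).$$

*Proof* Adding one unit of column $j$ gives $v(s+a_j)-v(s)\le q_j$. If $y_j(s)\ge N\Delta$, then $y(s+a_j)=y(s)+e_j$. By proximity, some mixed-integer optimum for $s+a_j$ then has $j$th component at least one. Removing that unit proves equality. By (4),
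$$\tilde v(s+a_j)-\tilde v(s)\le q_j,\quad\text{with equality if }y_j(s)\ge N\Delta+1.$$

Let $V_1(x):=\mathbb E\tilde v(x+AU)$ and $x^{(j)}:=x+\sum_{l\ne j}U_la_l$. Integrating over $U_j$ gives
$$\nabla V_1(x)a_j=\mathbb E\big[\tilde v(x^{(j)}+\tfrac12a_j)-\tilde v(x^{(j)}-\tfrac12a_j)\big].$$
Thus $\nabla V_1(x)\in\Lambda$ everywhere. By (4), $\nabla V_1(x)\in\Lambda_F$ if $y_j(x)\ge\frac32N\Delta+1$ for all $j\in F$.

Similarly, $\nabla V(x)=\mathbb E\nabla V_1(x+AU)$ and
$$a_i^\top\nabla^2V(x)=\mathbb E\big[\nabla V_1(x^{(i)}+\tfrac12a_i)-\nabla V_1(x^{(i)}-\tfrac12a_i)\big].$$
Since $R\ge2N\Delta+1$, all gradients inside these two expectations belong to the convex set $\Lambda_F$. □

### 3.3 Proof of Theorem 3

First take $\omega_0=0$ and replace $v$ by $\tilde v$. Call the resulting recourse function $\tilde Q$. Fix $z$, and let $h$ be the density of $SA\xi-z$. If ℓ denotes the density of $S\xi$, then
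$$h(x)=\int_{\mathbb R^{N-m}}\ell(u,Wu-x-z)\,du.$$
After a change of variables, translating $x$ by $ta_j$ shifts the $j$th argument of ℓ by $t$. Therefore
$$e^{-|t|/S}h(x)\le h(x+ta_j)\le e^{|t|/S}h(x).\tag{7}$$
Lemma 2 with $F=\emptyset$ shows that $\nabla V$ and $\nabla^2V$ are bounded. Hence
$$\nabla^2\tilde Q(z)=\int\nabla^2V(x)\,h(x)\,dx.$$

We partition $\mathbb R^m$ into the sets
$$P_F:=\{x:y_j(x)>R\text{ if and only if }j\in F\},\quad F\in\mathcal F,$$
and put
$$I_F:=\int_{(R,\infty)^F}h(A_Ft)\,dt,\qquad I_\emptyset:=h(0).$$
These numbers are finite by (7) and the integrability of $h$. If $F$ is a basis, then $\Lambda_F$ is a point and $\nabla^2V=0$ on $P_F$.

*Walls.* Let $w$ be a wall, with $B,B',j,j'$ as in Section 3.1. Set $r_+:=R\nu_wa_j$ and $r_-:=R\nu_wa_{j'}$, and define
$$\gamma(r):=\begin{cases}ra_j/(\nu_wa_j),&0\le r\le r_+,\\ ra_{j'}/(\nu_wa_{j'}),&r_-\le r\le0.\end{cases}$$
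The map $(t,r)\mapsto A_wt+\gamma(r)$, with $t\in(R,\infty)^w$, parametrizes $P_w$ and has Jacobian one.

By Lemma 1(a), $\Lambda_w$ is the segment from $\lambda_{B'}$ to $\lambda_B$. Lemma 2 and symmetry then show that $\nabla^2V$ is a multiple of $\nu_w^\top\nu_w$ on $P_w$. So $\nabla V$ does not depend on $t$, and for some function ψ,
$$\nabla V=\lambda_{B'}+\psi(r)\nu_w,\qquad\nabla^2V=\psi'(r)\,\nu_w^\top\nu_w .$$
Lemma 2 for the bases $B'$ and $B$ gives $\psi(r_-)=0$ and $\psi(r_+)=\kappa_w$. Its Hessian statement for $F=w$ gives $|\psi'|\,|\nu_wa_i|\le\kappa_w$ for $i=j,j'$. Hence
$$\int\psi'=\kappa_w,\qquad\int|\psi'|\le2R\kappa_w.$$
By (7), the integral of $h(A_wt+\gamma(r))$ over $t$ differs from $I_w$ by at most $(e^{R/S}-1)I_w$. Since $S\ge100mR^2\Delta^3$, we obtain
$$\int_{P_w}\nabla^2V\,h\ \succeq\ \big(1-2R(e^{R/S}-1)\big)I_w\kappa_w\nu_w^\top\nu_w\ \succeq\ 0.96\,I_w\kappa_w\nu_w^\top\nu_w.\tag{8}$$

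*Smaller sets.* Let $k=m-|F|\ge2$. Split $P_F$ among the bases containing $F$. Then (7) and Lemma 1(b) give
$$\int_{P_F}h\le k!\,(2\Delta R)^ke^{kR/S}I_F.$$
For every wall $w\supseteq F$, the lower bound in (7) gives
$$I_w\ge I_F\Big(\int_R^\infty e^{-t/S}dt\Big)^{k-1}=I_F\,(Se^{-R/S})^{k-1}.$$
Combining these estimates with Lemmas 1(c) and 2 yields
$$\int_{P_F}\nabla^2V\,h\ \succeq\ -c_k\sum_{w\supseteq F}I_w\kappa_w\nu_w^\top\nu_w,\tag{9}$$
where
$$c_k:=k^{k/2+1}\Delta^{k-1}\,k!\,(2\Delta R)^k\,S^{1-k}e^{2mR/S}.$$

*Summation.* Each wall contains $\binom{m-1}{k-1}$ sets of size $m-k$. We use the bounds
$$\binom{m-1}{k-1}k!\le km^{k-1},\qquad\frac{2m\Delta^2R}{S}\le\frac1{50\Delta R},\qquad k^{k/2}\le kR^{k-2}.$$
They give
$$\sum_{k=2}^m\binom{m-1}{k-1}c_k\le\frac{e^{1/50}}{25}\sum_{k\ge2}k^3\,50^{2-k}<0.4.$$
Adding (8) and (9) over the partition, we conclude that
$$\nabla^2\tilde Q(z)\succeq\tfrac12\sum_wI_w\kappa_w\nu_w^\top\nu_w\succeq0.$$

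Lemma 2 and (5) also give $\partial_i^2\tilde Q\le L$. So $\tilde Q$ is convex, and $\tilde Q(z)-Lz_i^2/2$ is concave in $z_i$.

The function $Q$ is continuous, because $g$ is Lipschitz, $v-g$ is bounded, and $Y$ has a density. Hence $\tilde Q\to Q$ as the support of the auxiliary density shrinks to the origin. Both properties survive this limit and the subsequent averaging over $\omega_0$. They imply that the convex function $Q$ has partial derivatives everywhere, and is therefore differentiable. They also imply (3). □

## 4 Distance to the convex hull under independent noise

The noise $Y$ has dependent components and is tailored to $W$. We now pass to the distributions in (2).

**Theorem 4** *Let ω be as in (2), with $\sigma\ge\sigma_0$. There is a right-hand side $\omega_0+Y$ as in Theorem 3 whose recourse function $\hat Q$ satisfies $\sup_z|Q(z)-\hat Q(z)|\le\eta$, where:*

*(a) $\eta=5L\sigma_0\exp(-\sigma^2/(4\sigma_0^2))$ if $f$ is standard normal;*

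*(b) $\eta=CL\sigma_0^3(\sigma_0/\sigma)^r$ if $f$ is smooth, for any prescribed integer $r\ge1$, with $C$ depending only on $f$ and $r$;*

*(c) $\eta=0$ if $f$ is flat and $\sigma\ge2\sigma_0$.*

*In each case $0\le Q-Q^{**}\le2\eta$.*

*Proof* The last statement follows because $\hat Q-\eta$ is a convex minorant of $Q$. We may assume $\mu=0$, since μ can afterwards be added to $\omega_0$.

Write $\|p\|_*:=\int(1+\|x\|_1)|p(x)|\,dx$. If $\int p=1$, then $\bar p:=p^+/\int p^+$ is a probability density, and
$$\|p-\bar p\|_*\le\|p^-\|_*+\|p^+\|_*\int p^-.\tag{10}$$

(a) For real random variables let $d(X_1,X_2)$ be the supremum of $|\mathbb E\phi(X_1)-\mathbb E\phi(X_2)|$ over measurable φ with $|\phi(t)-\phi(t')|\le1+|t-t'|$. This distance is subadditive under independent sums. It is at most the $\|\cdot\|_*$-distance between the densities.

Put $b:=\sigma/\sigma_0\ge1$, let $Z$ be standard normal, and let $\varphi_b$ be the density of $bZ$. We first extract a uniform summand from $bZ$. By Poisson summation,
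$$\Theta(x):=\sum_{k\in\mathbb Z}\varphi_b(x+k)=1+2\sum_{k\ge1}e^{-2\pi^2b^2k^2}\cos(2\pi kx).$$
Since $\Theta(1/2)\le1$, the function
$$G(x):=\begin{cases}\sum_{k\ge0}\varphi_b(x-\frac12-k),&x<0,\\ 1-\sum_{k\ge0}\varphi_b(x+\frac12+k),&x\ge0,\end{cases}$$
is a distribution function with finite mean. Let $X_1$ have this distribution. The independent sum $X_1+U_1$ has density
$$G(x+\tfrac12)-G(x-\tfrac12)=\varphi_b(x)+(1-\Theta(x))\mathbf 1_{\{|x|<1/2\}}$$
almost everywhere. Hence $d(bZ,X_1+U_1)\le4e^{-2\pi^2b^2}$.

Next we extract $S\xi_1$ from $\rho Z$, where $\rho:=bS$. The function
$$p(x):=\varphi_\rho(x)-S^2\varphi_\rho''(x)=\varphi_\rho(x)\Big(1+\frac{1-x^2/\rho^2}{b^2}\Big)$$
has integral one. Its convolution with the density of $S\xi_1$ is $\varphi_\rho$. Moreover,
$$p^+\le2\varphi_\rho,\qquad p^-(x)\le\frac{x^2}{b^2\rho^2}\,\varphi_\rho(x)\mathbf 1_{\{|x|>b\rho\}}.$$
Using $\mathbb E[|Z|^3;|Z|>b]=2(b^2+2)\varphi_1(b)$ and $\rho\ge10^3$, we find
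$$\|p^-\|_*\le5\rho e^{-b^2/2},\qquad\int p^-\le\tfrac52e^{-b^2/2},\qquad\|p^+\|_*\le2\rho.$$
By (10), a variable $X_2$ with density $\bar p$ satisfies $d(\rho Z,X_2+S\xi_1)\le10bSe^{-b^2/2}$.

Let $\tau^2:=b^2(S^2+2)$, and split $\tau Z$ into independent normal variables with variances $b^2$, $b^2$ and $\rho^2$. The two constructions give an independent integrable variable $X_0$ with
$$d(\tau Z,\ X_0+U_1+U_1'+S\xi_1)\le11bSe^{-b^2/2}\le10Se^{-b^2/4}.$$

We have $\tau^2AA^\top\preceq\tau^2mN\Delta^2I\preceq\sigma^2I$. Thus ω is distributed as $\omega_1+\sum_j\tau Z_ja_j$, where $\omega_1$ is normal, the $Z_j$ are standard normal, and all are independent. Replace the $N$ variables $\tau Z_j$, one at a time, by independent copies of the approximation above. The result has the form $\omega_0+Y$. By (5), $Q$ changes by at most
$$10NLSe^{-b^2/4}\le5L\sigma_0e^{-b^2/4}.$$

(b) Near $t=0$, expand
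$$\frac1{\mathbb Ee^{-tY}}=\prod_{j=1}^N\big(1-S^2(ta_j)^2\big)\Big(\frac{ta_j/2}{\sinh(ta_j/2)}\Big)^2=\sum_\beta b_\beta t^\beta,\qquad b_0=1.$$
The Taylor coefficients of $(u/2)^2/\sinh^2(u/2)$ have absolute value at most one, by Cauchy's estimate on $|u|=2$. So the $k$th coefficient of each factor, as a series in $ta_j$, has absolute value at most $(2S)^k$. Since $\|a_j\|_1\le m\Delta$,
$$\sum_{|\beta|=k}|b_\beta|\le N^k(2Sm\Delta)^k=\sigma_0^k.\tag{11}$$

Let $f_\omega$ be the density of $\sigma\zeta$, and put
$$p:=\sum_{|\beta|\le r}b_\beta\,\partial^\beta f_\omega .$$
All derivatives of $f_\omega$ vanish almost everywhere on $\{f_\omega=0\}$ and are integrable. In particular $\int p=1$.

Below, $C$ denotes constants depending only on $f$ and $r$. At the point $\sigma\zeta$, the ratio $\partial^\beta f_\omega/f_\omega$ equals $\sigma^{-|\beta|}$ times a product of at most $|\beta|$ independent factors $f^{(\beta_i)}(\zeta_i)/f(\zeta_i)$. For $|\beta|\le r+1$, smoothness and the Cauchy–Schwarz inequality therefore give
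$$\|\partial^\beta f_\omega/f_\omega\|_{L^{2r+2}(f_\omega)}\le C\sigma^{-|\beta|},\qquad\|\partial^\beta f_\omega\|_*\le Cm\sigma^{1-|\beta|}.\tag{12}$$

In $\mathbb Ep(x-Y)$, expand each $\partial^\beta f_\omega(x-Y)$ around $x$ through degree $r-|\beta|$. By the definition of $b_\beta$, the polynomial terms add up to $f_\omega(x)$. The integral form of the remainder gives
$$\|\mathbb Ep(\cdot-Y)-f_\omega\|_*\le\sum_{|\beta|\le r}|b_\beta|\,\mathbb E\big[\|Y\|_1^{r+1-|\beta|}(1+\|Y\|_1)\big]\max_{|\gamma|=r+1}\|\partial^\gamma f_\omega\|_*.$$
We have $\|Y\|_1\le m\Delta\sum_j(1+S|\xi_j|)$, so $\mathbb E\|Y\|_1^k\le C\sigma_0^k$ for $k\le r+2$. By (11) and (12),
$$\|\mathbb Ep(\cdot-Y)-f_\omega\|_*\le Cm\sigma_0^2(\sigma_0/\sigma)^r.\tag{13}$$

Next write $p=(1+D)f_\omega$. By (11) and (12), $\|D\|_{L^{2r+2}(f_\omega)}\le C\sigma_0/\sigma$. Since $p^-\le|D|^{r+1}f_\omega$,
$$\int p^-\le C(\sigma_0/\sigma)^{r+1},\qquad\|p^-\|_*\le Cm\sigma(\sigma_0/\sigma)^{r+1},\qquad\|p^+\|_*\le Cm\sigma.$$
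Thus (10) gives $\|p-\bar p\|_*\le Cm\sigma_0(\sigma_0/\sigma)^r$.

Let $\omega_0$ have density $\bar p$. By (5), both $x\mapsto v(x-z)$ and $x\mapsto\mathbb Ev(x+Y-z)$ differ from their values at zero by at most $L(1+\|x\|_1)$. Hence
$$|Q(z)-\hat Q(z)|\le L\|\mathbb Ep(\cdot-Y)-f_\omega\|_*+L\|p-\bar p\|_*.$$
With (13) and $m\le\sigma_0$, this proves (b).

(c) Flatness gives $|\partial^\beta f_\omega|\le\sigma^{-|\beta|}f_\omega$. By (11), the full series $p:=\sum_\beta b_\beta\partial^\beta f_\omega$ converges absolutely, and
$$|p-f_\omega|\le\sum_{k\ge1}(\sigma_0/\sigma)^kf_\omega\le f_\omega.$$
So $p$ is a density with finite mean.

Since $|t|^k|\hat f(t)|\le\int|f^{(k)}|\le1$ for every $k$, the Fourier transform of $f_\omega$ is supported in $[-1/\sigma,1/\sigma]^m$. On that cube, $\sum_\beta b_\beta(\mathrm it)^\beta$ converges to $1/\mathbb Ee^{-\mathrm itY}$. Taking Fourier transforms shows that $\mathbb Ep(\cdot-Y)=f_\omega$. Thus ω is itself distributed as $\omega_0+Y$. □

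**Example 1** The function
$$K(x):=\Big(\frac{\cosh1-\cos x}{1+x^2}\Big)^2$$
is entire. On the real line it lies between two positive multiples of $(1+x^2)^{-2}$. For complex $u$ it satisfies $|K(u)|\le Ce^{2|\operatorname{Im}u|}(1+|u|^2)^{-2}$. Cauchy's estimate on a circle of radius $r$ gives $|K^{(r)}(x)|\le C_0^rK(x)$ for all real $x$ and $r\ge1$, with an absolute constant $C_0$. The density proportional to $K(x/C_0)$ is therefore flat.

**Remark 1** A TU matrix with $m$ rows has $O(m^2)$ distinct columns (Heller (1957)). Among identical integer columns only the cheapest is needed. By Theorem 4(c), a single product distribution of scale $O(m^8)$ therefore makes every TU integer recourse function with $m$ rows convex, provided (i) and (ii) hold.

## 5 The approximation scheme

The algorithm is a standard stochastic gradient method with finite differences. It samples from the true distribution; the function $\hat Q$ occurs only in the analysis.

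*Proof of Theorem 1* Put $\delta:=\varepsilon/(6\Gamma^4)$. In each case Theorem 4 applies with $\eta\le\delta^2$. In case (a), we have $\eta\le5\Gamma^2(\varepsilon/\Gamma)^{12}$ and $\Gamma\ge2000$. In case (b), choose $r\ge12/\theta$ and use $L\sigma_0^3\le\Gamma^4$. In case (c), $\eta=0$. Let $\hat J(x):=cx+\hat Q(Tx)$, which is convex.

Set
$$\bar G:=3\Gamma^3/\delta,\qquad\alpha:=\varepsilon/(4\bar G^2),\qquad K:=\lceil8\Gamma^2\bar G^2/\varepsilon^2\rceil=O(\Gamma^{16}/\varepsilon^4).$$
Choose $x_0\in X$. For $k=1,\dots,K$, do the following.

1. Let $x_k$ be the Euclidean projection of $x_0-\alpha\sum_{l<k}G_l^\top$ onto $X$.
2. Draw a new sample $\omega^k$ and put $s:=\omega^k-Tx_k$.
3. Put $G_k:=c+uT$, where $u_i:=(v(s-\delta e_i)-v(s))/\delta$.

Return $\bar x:=K^{-1}\sum_kx_k$.

By (5), $\|G_k\|_2\le\bar G$. For any vectors with this bound, the iteration in step 1 satisfies the regret inequality (Shalev-Shwartz (2012), Theorem 2.11)
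$$\frac1K\sum_{k=1}^KG_k(x_k-x)\le\frac{\|x-x_0\|_2^2}{2\alpha K}+\alpha\bar G^2,\qquad x\in X.$$
The right-hand side is at most $\varepsilon/2$.

Conditionally on the past, $u_i$ has mean $(Q(z+\delta e_i)-Q(z))/\delta$ with $z=Tx_k$. By (3), this differs from $\partial_i\hat Q(z)$ by at most
$$2\eta/\delta+L\delta/2\le\tfrac52\Gamma\delta.$$
The conditional mean of $G_k$ is therefore within $\frac52\Gamma^3\delta$ of $\nabla\hat J(x_k)$. Convexity of $\hat J$ and $|J-\hat J|\le\eta$ now give, for every $x\in X$,
$$\mathbb EJ(\bar x)-J(x)\le\varepsilon/2+\tfrac52\Gamma^4\delta+2\delta^2\le\varepsilon.$$

For TU integer recourse, $v(s)=g(\lceil s\rceil)$ is the value of a linear program. These values have a common denominator determined by $q$. For rational ε, the points projected in step 1 thus have polynomial encoding length. Each projection is a convex quadratic program, solvable in polynomial time (Kozlov et al. (1980)). □

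## 6 Hard instances

*Proof of Theorem 2* Take a 3-SAT formula with $n$ variables, where we may assume that $n$ is large. Let $X\subseteq[0,1]^n$ be its LP relaxation: in each clause, the values $x_i$ or $1-x_i$ of the three literals sum to at least one. This polytope contains $(\frac12,\dots,\frac12)$. If every coordinate of $x\in X$ is within $1/4$ of an integer, then rounding $x$ satisfies the formula, because each clause has a literal of value at least $1/3$.

For a satisfiable formula, our models will force every $2\varepsilon$-optimal point to have this property. By Markov's inequality, an algorithm with the stated guarantee then finds a satisfying assignment with probability at least $1/2$. The input length and Γ/ε will be polynomial in $n$, so this implies NP = RP. Below, $a$ is a sufficiently large integer depending only on θ.

(a) Put $\sigma:=n^a$, $k:=2n^4\sigma^2$ and $\varepsilon:=1$. Use one separate block of $k$ rows for each variable. A block has the TU matrix $[\mathbf 1,-\mathbf 1,I_k]$ and costs $(k/2,-k/2,1,\dots,1)$. Its value function is
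$$\min_{t\in\mathbb Z}\Big\{\frac k2t+\sum_{l=1}^k(\lceil s_l\rceil-t)^+\Big\}=\frac12\sum_{l=1}^k\lceil s_l\rceil+\frac12\sum_{j\in\mathbb Z}\min\{N_j,k-N_j\},\tag{14}$$
where $N_j:=|\{l:s_l>j\}|$. The identity follows by choosing $t$ to be a median of the numbers $\lceil s_l\rceil$. Give every row of block $i$ the tender value $x_i$ and the mean $-\frac12$, and set $c_i:=k/2$.

Write $z=x_i+\frac12$, so that $s_l=\sigma\zeta_l-z$. By Poisson summation,
$$\mathbb E\lceil s_l\rceil=\tfrac12-z+O(e^{-2\pi^2\sigma^2}).$$
Let Φ be the standard normal distribution function and $p_j:=\Phi(-|j+z|/\sigma)\le\frac12$. For a binomial variable $B_j$ with parameters $k$ and $p_j$,
$$\mathbb E\min\{N_j,k-N_j\}=kp_j-2\,\mathbb E(B_j-k/2)^+.$$
The subtracted term is at most $\sqrt k$. By the inequality $(u-t)^+\le u^2/(4t)$ for $t>0$, it is also at most $p_j/(1-2p_j)$.

Use the first bound for the at most two indices with $|j+z|<1$, and the second bound otherwise. The subtracted terms then sum to $O(\sqrt k+\sigma\log\sigma)=O(n^2\sigma)$. Hence (14) gives, uniformly in $x$,
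$$J(x)=\text{const}+\frac k2\sum_{i=1}^n\chi(x_i+\tfrac12)+O(n^3\sigma),\qquad\chi(z):=\sum_{j\in\mathbb Z}\Phi(-|j+z|/\sigma).$$

The function χ has period one and is symmetric about $\frac12$. On $(0,1)$,
$$\chi''(z)=\sum_{j\in\mathbb Z}\frac{|j+z|}{\sigma^3}\,\varphi_1\Big(\frac{j+z}\sigma\Big)\ge\frac{c_0}\sigma$$
for an absolute constant $c_0>0$. So $\chi(x_i+\frac12)$ is minimal at integers $x_i$. A coordinate at distance at least $1/4$ from the integers adds $\Omega(k/\sigma)=\Omega(n^4\sigma)$ to $J$. For large $n$ this exceeds the error terms and $2\varepsilon$.

Finally, $N=O(n^{5+2a})$ and Γ can be chosen polynomial in $n$. Thus $\sigma\ge N^{1/2-\theta}\sqrt{\log\Gamma}$ holds for $a>5/(4\theta)$ and large $n$.

(b) Take $W=[I_n,-I_n]$, $q=(\mathbf 1,-\mathbf 1)$, $T=I_n$, $c=\mathbf 1$, $\mu=-\frac12\mathbf 1$ and $\sigma=n^a+\frac12$. Then $v(s)=\sum_i\lceil s_i\rceil$. The function $\lceil u\rceil-u-\frac12$ integrates to zero over each full period. Integrating it over the remaining half period gives
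$$J(x)=\text{const}+\frac1{2\sigma}\sum_{i=1}^n\operatorname{dist}(x_i,\mathbb Z).$$
So $\varepsilon:=1/(32\sigma)$ forces the required property. Here $\sigma_0$ and Γ can be bounded by a polynomial in $n$ that does not depend on $a$. Hence $\sigma\ge\sigma_0(\Gamma/\varepsilon)^{1-\theta}$ for large $a$. □

## 7 Discussion and future research directions

With smooth noise above the levels in Theorem 1, TU integer recourse admits the same kind of complexity guarantee as continuous recourse. The normal distribution belongs to the class for which Romeijnders and Van der Vlerk (2012) refuted the convex hull claim. Yet above a polynomial scale, its recourse function is exponentially close to the convex hull. Uniform distributions, their favourable case, remain hard almost up to the scale at which the first-order bounds take over. That hardness result uses binding first-stage constraints, so it concerns problem (1) rather than the evaluation of $Q^{**}$.

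Our constants are too large to certify accuracy in practical instances. Also, as is usual for sampling methods with an additive guarantee, the running time is polynomial in the magnitude of the data rather than in its logarithm.

The main open question is the exact power of the dimension. For normal noise and TU recourse, Theorems 1 and 2 place the required noise level between $N^{1/2-\theta}$ and $O(m^2N^3)$, apart from the logarithmic factor. The hard instances have long dense columns, so much less noise may suffice for sparse network models.

## References

Cook, W., A.M.H. Gerards, A. Schrijver, and É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming 34*, 251–264.

de Boor, C., K. Höllig, and S. Riemenschneider (1993). *Box Splines*. New York: Springer.

Eisenbrand, F. and T. Rothvoss (2025). A parameterized linear formulation of the integer hull. arXiv:2501.02347.

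Gomory, R.E. (1969). Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications 2*, 451–558.

Heller, I. (1957). On linear systems with integral valued solutions. *Pacific Journal of Mathematics 7*, 1351–1364.

Klein Haneveld, W.K., L. Stougie, and M.H. van der Vlerk (2006). Simple integer recourse models: convexity and convex approximations. *Mathematical Programming 108*, 435–473.

Kozlov, M.K., S.P. Tarasov, and L.G. Khachiyan (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics 20*(5), 223–228.

Kryeziu, A. (2026). Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

Ligthart, K. (2026). Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

Romeijnders, W. and M.H. van der Vlerk (2012). Convex hull approximation of TU integer recourse models: Counterexamples, sufficient conditions, and special cases. Manuscript, University of Groningen.

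Romeijnders, W., M.H. van der Vlerk, and W.K. Klein Haneveld (2015). Convex approximations for totally unimodular integer recourse models: A uniform error bound. *SIAM Journal on Optimization 25*, 130–158.

Romeijnders, W., M.H. van der Vlerk, and W.K. Klein Haneveld (2016a). Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming 157*, 3–46.

Romeijnders, W., R. Schultz, M.H. van der Vlerk, and W.K. Klein Haneveld (2016b). A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization 26*, 426–447.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning 4*, 107–194.

Shapiro, A. and A. Nemirovski (2005). On complexity of stochastic programming problems. In V. Jeyakumar and A. Rubinov (Eds.), *Continuous Optimization*, pp. 111–146. New York: Springer.

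Spielman, D.A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM 51*, 385–463.

Stewart, G.W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications 112*, 189–193.

van der Laan, N., W. Romeijnders, and M.H. van der Vlerk (2018). Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Computational Management Science 15*, 325–349.

van der Vlerk, M.H. (2004). Convex approximations for complete integer recourse models. *Mathematical Programming 99*, 297–310.
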